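\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{The Price of Conflict Graphs without Power Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{How much is lost when wireless interference is described by a graph and all senders use the same power?} A \emph{sketch} of a set of links is a graph whose independent sets are feasible in the physical (SINR) model. Its \emph{tightness} is the largest chromatic number of a feasible set. In terms of the link length diversity $\Delta$, tightness $O(\log\Delta)$ is classical. Halld\'orsson and Tonoyan proved a lower bound of $\Omega(\log\Delta/\log\log\Delta)$ for graphs given by a pairwise rule.

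We show that neither bound is the answer. For uniform power in $\RR^m$, with path loss exponent $\alpha>m$, a common threshold $\beta\ge1$ and no noise, the optimal worst-case tightness is
\[
\Theta\big((m/\alpha)^{\log^*\Delta}\,\log\Delta\big).
\]
The lower bound holds for all graphs, including those built with knowledge of the whole instance. The upper bound is attained by a pairwise rule. In terms of the number $n$ of links, the optimal tightness is $(\log n)^{2\pm o(1)}$. If $\Delta$ is taken to be the diversity of link sensitivities, the same bounds hold with noise, and for noise-limited links they hold even with power control.
\end{abstract}

\section{Introduction}

A graph can only forbid pairs. When the true constraints are cumulative, a graph that never permits a violation must also forbid some harmless sets. We ask how large this sacrifice has to be for wireless links that transmit with equal power.

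\mypar{Sketches of wireless interference}
In the physical model, a set of links is \emph{feasible} if the signal at each receiver is strong enough compared with the total interference from the other senders. Following Halld\'orsson and Tonoyan \cite{HT18}, a \emph{sketch} is a graph on the links in which every independent set is feasible. We say that it has \emph{tightness} at most $\rho$ if every feasible set can be split into $\rho$ independent sets. One such graph serves all subsets of the links and all weights. Coloring it gives schedules, and its independent sets solve weighted link selection, with a loss of at most a factor $\rho$.

With power control, sketches are remarkably good. Tightness $O(\log^*\Delta)$ is attained for uniform thresholds and $O(\log\log\Delta)$ for general thresholds \cite{HT18}, where $\Delta$ measures the diversity of the links.\footnote{We write $\log$ for $\log_2$, and $\log^*x$ for the number of applications of $\log$ needed to bring $x$ to at most $1$.} That paper also gives matching lower bounds for \emph{pairwise rules}, in which the adjacency of two links depends on those two links alone.

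Two settings are left unresolved there. For uniform power, pairwise rules lose a factor $\Omega(\log\Delta/\log\log\Delta)$ \cite[Sec.~6.3]{HT18}, while separating the links into length classes gives $O(\log\Delta)$ \cite{GOW07,H12}. The lower bound says nothing about graphs that depend on the whole instance. For \emph{weak} links, which barely overcome the noise, the evidence against sketches is a reduction from uniform-power scheduling \cite[Sec.~6.5]{HT18}.

\subsection{Our Results}

We determine the optimal tightness for uniform power in $\RR^m$, with path loss exponent $\alpha>m$, up to a constant factor (Thms.~\ref{T:upD} and~\ref{T:lowD}). It is
\[
\Theta\big(\theta^{\log^*\Delta}\log\Delta\big),\qquad\text{where }\theta=m/\alpha .
\]
This is $o(\log\Delta)$, so length classes are not optimal. Yet it eventually exceeds $\log\Delta$ divided by any fixed iterate of the logarithm. The lower bound needs no assumption on how the graph is formed. The upper bound is attained by a pairwise rule, and also by a perfect graph (Cor.~\ref{C:perfect}).

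The shape of the formula has a short explanation. In our graph, a path through ever longer links of a feasible set must skip some length classes. Skips are forced at about $\log^*\Delta$ different resolutions, and each resolution leaves about a $\theta$ fraction of the classes available. The lower bound shows that no graph can force substantially more skipping.

As a function of the number $n$ of links, the optimal tightness lies between $\Omega(\log^2n/(\log\log n)^2)$ and $O(\log^2n\log\log n)$ (Thms.~\ref{T:upN} and~\ref{T:lowN}). Here knowledge of the instance helps greatly, as pairwise rules can turn $n$ feasible links into a clique \cite[Sec.~6.3]{HT18}. Still, sketches cannot match the $O(\log n)$ ratio of direct scheduling algorithms \cite{GHW14,HM11}.

All four bounds also hold for weak links with power control (Cor.~\ref{C:weak}).

\mypar{Assumptions}
Thresholds are at least $1$, and $\alpha>m\ge1$ are constants. The upper bounds allow noise, non-uniform thresholds and any metric with the $m$-dimensional packing property stated below. The lower bounds are Euclidean and use a common threshold. In general $\Delta$ is the diversity of \emph{sensitivities}, which equals the length diversity when there is a common threshold and no noise. Our tightness is measured against feasible sets. Sec.~\ref{s:issues} compares it with the two-graph ``sandwich'' measure of \cite{HT18}.

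\mypar{Paper Organization}
Sec.~\ref{s:model} gives the model and two geometric conditions that bracket feasibility. The pairwise rule is analyzed in Sec.~\ref{s:graphs}, and the instance-dependent sketch in Sec.~\ref{s:instance}. Sec.~\ref{s:limits} contains the lower bounds and can be read directly after Sec.~\ref{s:model}. Earlier work is discussed in Sec.~\ref{s:context}.

\section{Sketches in the Physical Model}\label{s:model}

\mypar{Metric}
Nodes lie in a metric space with distance $d$ and the following \emph{packing property}: a ball of radius $R\ge\varepsilon$ contains at most $C_0(R/\varepsilon)^m$ points of mutual distance at least $\varepsilon$. This holds in $\RR^m$. Constants in asymptotic notation depend only on $\alpha$, $m$ and $C_0$, unless noted.

\mypar{Feasibility}
Link $i$ has a sender $s_i$, a receiver $r_i$, length $l_i=d(s_i,r_i)>0$ and threshold $\beta_i\ge1$. All senders use power $P$, the noise is $N\ge0$, and $P>\beta_iNl_i^\alpha$ for all $i$. A set $S$ is \emph{feasible} if every $i\in S$ satisfies
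\[
\frac{P}{l_i^\alpha}\ \ge\ \beta_i\Big(N+\sum_{j\in S\setminus\{i\}}\frac{P}{d(s_j,r_i)^\alpha}\Big).
\]
Define the \emph{sensitivity} $\sigma_i$ by
\begin{equation}\label{E:sens}
\sigma_i^{-\alpha}=\frac1{\beta_il_i^{\alpha}}-\frac NP .
\end{equation}
Then $\sigma_i\ge l_i$, and the feasibility condition becomes
\begin{equation}\label{E:feas}
\sum_{j\in S\setminus\{i\}}\big(\sigma_i/d(s_j,r_i)\big)^\alpha\le1 .
\end{equation}
The \emph{diversity} of a set of links is $\max_{i,j}\sigma_i/\sigma_j$. The \emph{level} of link $i$ is $x_i=\lfloor\log\sigma_i\rfloor$.

\mypar{Sketches}
A \emph{sketch} of a finite link set $L$ is a graph $G$ on $L$ whose independent sets are all feasible. Its \emph{tightness} is the maximum of $\chi(G[S])$ over feasible $S\subseteq L$.

\mypar{Quiet and sparse sets}
Write $d(i,j)=d(s_i,s_j)$ for the distance between senders. Let
\[
I(j,i)=\big(\sigma_i/d(i,j)\big)^\alpha,\qquad I(S)=\max_{i\in S}\sum_{j\in S\setminus\{i\}}I(j,i).
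\]
We call $I(j,i)$ the \emph{contribution} of $j$ to $i$. A set $S$ is \emph{quiet} if $I(S)\le2^{-\alpha}$. It is \emph{sparse} if
\[
|\{j\in S: d(i,j)\le R\sigma_i\}|\le(5R)^\alpha\qquad\text{for all } i\in S,\ R\ge1 .
\]
Both properties pass to subsets. The next lemma is all that we need to know about feasibility.

\begin{lemma}\label{L:bracket}
Quiet sets are feasible, and feasible sets are sparse. The second claim remains true if the right-hand side of \eqref{E:feas} is replaced by $2$.
\end{lemma}
\begin{proof}
In a quiet set, $d(i,j)\ge2\sigma_i\ge2l_i$ for $j\ne i$. Hence $d(s_j,r_i)\ge d(i,j)/2$, and \eqref{E:feas} follows. For the second claim, a link $j\neq i$ with $d(i,j)\le R\sigma_i$ has $d(s_j,r_i)\le2R\sigma_i$. There are at most $2(2R)^\alpha$ such links, and $1+2(2R)^\alpha\le(5R)^\alpha$.
\end{proof}

We also use the standard summation over annuli (see, e.g., \cite[Lemma~3.1]{H12}).

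\begin{lemma}\label{L:annuli}
Let the points of $X$ have mutual distance at least $\varepsilon$, and distance at least $R\ge\varepsilon$ from a point $p$. Then $\sum_{z\in X}d(p,z)^{-\alpha}=O(\varepsilon^{-m}R^{m-\alpha})$.
\end{lemma}
\begin{proof}
The points at distance in $[2^kR,2^{k+1}R)$ add at most $C_0(2^{k+1}R/\varepsilon)^m(2^kR)^{-\alpha}$. Sum over $k\ge0$, using $\alpha>m$.
\end{proof}

For an integer $\gamma\ge0$, a set is \emph{$\gamma$-separated} if $d(i,j)>2^{\gamma+\max(x_i,x_j)}$ for all distinct $i,j$ in it.

\begin{lemma}\label{L:sep}
(a) In a $\gamma$-separated set, the other links of level at least $x_i$ contribute $O(2^{-\alpha\gamma})$ to $i$.
(b) A sparse set can be split into at most $(5\cdot2^\gamma)^\alpha$ sets that are $\gamma$-separated.
\end{lemma}
\begin{proof}
For (a), apply Lemma~\ref{L:annuli} to level $x_i+y$ with $\varepsilon=R=2^{\gamma+x_i+y}$. This level contributes $O(2^{-\alpha(\gamma+y)})$, and we sum over $y\ge0$. For (b), color greedily in order of non-decreasing level. An earlier link that is too close to $i$ lies within distance $2^\gamma\sigma_i$ of it, and there are at most $(5\cdot2^\gamma)^\alpha-1$ of those.
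\end{proof}

\section{Pairwise Conflict Graphs}\label{s:graphs}

Put $c=m/(\alpha-m)$, so that $\theta=c/(c+1)$. For an integer $\gamma\ge0$, let $g(y)=cy+\sqrt y+\gamma$. Two links $i,j$ with $x_j\le x_i$ are adjacent in the graph $G_\gamma$ if
\[
d(i,j)\le2^{\,x_i+g(x_i-x_j)} .
\]
Up to a constant factor, the right-hand side equals $\sigma_jf(\sigma_i/\sigma_j)$ for $\sigma_j\le\sigma_i$, where $f(x)=x^{\alpha/(\alpha-m)}2^{\sqrt{\log x}}$.

\begin{theorem}\label{T:upD}
For a sufficiently large constant $\gamma$, the graph $G_\gamma$ is a sketch. On link sets of diversity at most $\Delta$, where $\Delta\ge2$, its tightness is $O(\theta^{\log^*\Delta}\log\Delta)$.
\end{theorem}

By Lemma~\ref{L:bracket}, the theorem follows from Lemmas~\ref{L:quiet} and~\ref{L:color} below.

\subsection{Feasibility of Independent Sets}

\begin{lemma}\label{L:quiet}
If $\gamma$ is large enough, then every independent set of $G_\gamma$ is quiet.
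\end{lemma}
\begin{proof}
Fix a link $i$ in an independent set. The set is $\gamma$-separated, so levels $x_i$ and above contribute $O(2^{-\alpha\gamma})$ to $i$. For level $x_i-y$ with $y\ge1$, apply Lemma~\ref{L:annuli} with $\varepsilon=2^{x_i-y}$ and $R=2^{x_i+g(y)}$. That level contributes
\[
O\big(2^{my-(\alpha-m)g(y)}\big)=O\big(2^{-(\alpha-m)(\sqrt y+\gamma)}\big).
\]
The sum over $y$ is $O(2^{-(\alpha-m)\gamma})$. For large $\gamma$, the total is below $2^{-\alpha}$.
\end{proof}

\subsection{Tightness}

In the rest of this section, constants may also depend on $\gamma$.

\begin{lemma}\label{L:color}
For every constant $\gamma$ and every sparse set $S$ of diversity at most $\Delta$, where $\Delta\ge2$, we have $\chi(G_\gamma[S])=O(\theta^{\log^*\Delta}\log\Delta)$.
\end{lemma}

A \emph{chain} is a path in $G_\gamma$ along which the levels strictly increase. The main task is to bound its length. Fix a chain $1,2,\dots,q$ in $S$, and define its \emph{gaps} by $y_k=x_k-x_{k-1}$ for $k\ge2$ and $y_1=\infty$. We first show that every link comes soon after a large gap.

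\begin{lemma}\label{L:gap}
For each integer $b\ge1$ there is a number $T_b=2^{O(b^2)}$ such that every index $i$ has an index $k\le i$ with
\[
y_k\ge b^2,\qquad x_i-x_k\le(1+1/b)\,g(y_k),\qquad i-k+1\le T_b .
\]
\end{lemma}
\begin{proof}
Let $k\le i$ be the largest index that satisfies the first two conditions. It exists because $y_1=\infty$. Consider $j$ with $k<j\le i$, and note that $x_i-x_j\ge i-j$. If $y_j<b^2$, then $x_j+g(y_j)\le x_i+g(b^2)-(i-j)$. Otherwise $g(y_j)<\frac b{b+1}(x_i-x_j)$, so $x_j+g(y_j)\le x_i-\frac{i-j}{b+1}$. In both cases,
\[
d(j-1,j)\le2^{x_j+g(y_j)}\le\sigma_i\,2^{g(b^2)}\,2^{-(i-j)/(b+1)} .
\]
Summing over $j$ shows that the links $k,\dots,i$ all lie within distance $R\sigma_i$ of $i$, where $R=2(b+1)2^{g(b^2)}$. Since $S$ is sparse, we may take $T_b=(5R)^\alpha$.
\end{proof}

We now view the set of occupied levels at resolution $b$. Define
\[
F(b)=\sum_{k=1}^q\min(y_k,b).
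\]
This is the measure of $\bigcup_i[x_i,x_i+b]$. The function $F$ is non-decreasing, and $F(1)=q$.

\begin{lemma}\label{L:resolution}
There are constants $b_0\ge2$ and $K$ such that $F(b)\le\theta\,(1+K/b)\,F(2^{b^3})$ for all integers $b\ge b_0$.
\end{lemma}
\begin{proof}
Let $B=2^{b^3}$ and $W=\sum_{k:\,y_k\ge b^2}\min(y_k,B)$. Assign each index $i$ to the index $k$ given by Lemma~\ref{L:gap}. Let $U_k$ be the union of the intervals $[x_i,x_i+b]$ over all $i$ assigned to $k$.

For $y\ge b^2$ we have $(1+1/b)g(y)+b\le(c+K_0/b)y$, with a constant $K_0\ge1$. Hence $U_k\subseteq[x_k,\,x_k+(c+K_0/b)y_k]$. Also, $U_k$ has measure at most $bT_b$, which is at most $cB$ when $b_0$ is large. So the measure of $U_k$ is at most $(c+K_0/b)\min(y_k,B)$, and summing over $k$ gives
\[
F(b)\le(c+K_0/b)\,W .
\]
On the other hand, each term of $W$ is at least $b^2$, while the same gap adds only $b$ to $F(b)$. Thus
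\[
F(B)-F(b)\ge(1-1/b)\,W .
\]
Together, these give $F(B)\ge\big(1+\frac{1-1/b}{c+K_0/b}\big)F(b)\ge\frac{c+1}{c+K_0/b}F(b)$. Take $K=K_0/c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:color}]
Take $b_0$ to be an integer. A chain has at most $\log\Delta+2$ links, so we may assume $\log\Delta\ge b_0$ when bounding its length. Put $b_{u+1}=2^{b_u^3}$, and let $t$ be the largest index with $b_t\le\log\Delta$. The numbers $v_u=4b_u^3$ satisfy $v_{u+1}\le2^{v_u}$, and $\log\Delta<v_{t+1}$. Hence $t\ge\log^*\Delta-O(1)$. By Lemma~\ref{L:resolution},
\[
q\le F(b_0)\le\theta^t\,F(b_t)\prod_{u<t}(1+K/b_u).
\]
The product is $O(1)$, and $F(b_t)\le b_t+x_q-x_1\le2\log\Delta+1$. So every chain in $S$ has $O(\theta^{\log^*\Delta}\log\Delta)$ links.

Split $S$ into $O(1)$ sets that are $\gamma$-separated, by Lemma~\ref{L:sep}(b). Inside such a set, adjacent links have different levels. Color each link by the length of the longest chain in its set that ends in it. With a separate palette for each set, this coloring is proper.
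\end{proof}

\subsection{Algorithmic Properties}

\begin{corollary}\label{C:perfect}
A sketch with the tightness bound of Thm.~\ref{T:upD} that is a comparability graph can be computed in polynomial time. Hence, under uniform power, both minimum-length scheduling and maximum-weight feasible set have polynomial-time $O(\theta^{\log^*\Delta}\log\Delta)$-approximations.
\end{corollary}
\begin{proof}
In each level $x$, choose a maximal set of senders of mutual distance at least $2^x$, called centers. Assign each link to a center of its level within distance $2^x$. By the packing property, the centers of level $x$ can be given $O(1)$ colors so that those within distance $(2^\gamma+2)2^x$ get different colors. Order the links by level, then by the color of their center, then arbitrarily. Orient $G_\gamma$ along this order, and let $H$ be the comparability graph of the transitive closure.

Consider a directed path from $j$ to $i$. Inside level $x$, each change of center increases the color, so the path moves a net distance $O(2^x)$ there. The edge entering level $x$ has length at most $2^{x+g(x_i-x_j)}$. Summing over $x\le x_i$ gives $d(i,j)=O(2^{x_i+g(x_i-x_j)})$. Thus $G_\gamma\subseteq H\subseteq G_{\gamma'}$ for a constant $\gamma'$, and Lemmas~\ref{L:quiet} and~\ref{L:color} apply. Comparability graphs are perfect, so optimal colorings and maximum-weight independent sets can be found in polynomial time \cite{GLS88}.
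\end{proof}

\section{Instance-Dependent Conflict Graphs}\label{s:instance}

\begin{theorem}\label{T:upN}
Every set of $n\ge4$ links has a sketch of tightness $O(\log^2n\log\log n)$.
\end{theorem}

Call a subset of the links a \emph{cluster} if there is a point $o$ with $d(s_i,o)\le4n^2\sigma_i$ for all its links $i$. We first sketch a single cluster, and then reduce the general case to clusters at the cost of a factor $O(\log n)$. We need graphs that have small independence number but are locally easy to color. They come from a standard random construction in the style of Erd\H{o}s \cite{E62}.

\begin{lemma}\label{L:random}
For every integer $a\ge1$ there is a graph on $n$ vertices with independence number at most $a$ in which, for every real $y\ge1$, each set of at most $a2^{-y}$ vertices is $2\lceil8(\log n)/y\rceil$-colorable.
\end{lemma}
\begin{proof}
Include each edge independently with probability $p=\min(1,6\ln n/a)$. If $p=1$, the independence number is $1$. Otherwise, an independent set of size $a+1$ exists with probability at most $(ne^{-pa/2})^{a+1}\le n^{-4}$.

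For an integer $1\le t\le a/2$, put $z=\log(a/t)$ and $k_t=\lceil8(\log n)/z\rceil$. Then
\[
\frac{etp}{2k_t}\le\frac{3e\ln2}8\,z2^{-z}\le2^{-z/2}.
\]
So some $t$ vertices span at least $k_tt$ edges with probability at most $n^t(etp/(2k_t))^{k_tt}\le n^{-3t}$. All these probabilities sum to less than $1$. Fix a graph that avoids all the events. Every nonempty set of at most $a2^{-y}$ vertices then induces a subgraph with a vertex of degree less than $2\lceil8(\log n)/y\rceil$, and greedy coloring gives the claim.
\end{proof}

\begin{lemma}\label{L:cluster}
Every cluster has a graph in which each independent set $J$ satisfies $I(J)\le2^{-\alpha-1}$ and each sparse set is $O(\log n\log\log n)$-colorable.
\end{lemma}
\begin{proof}
Let $D_i=\max(d(s_i,o),\sigma_i)$, $h_i=\lfloor\log D_i\rfloor$ and $\kappa_i=h_i-x_i$. Then $0\le\kappa_i=O(\log n)$. Let $\gamma$ be a large integer and put $a_\kappa=\lceil2^{\alpha(\kappa-\gamma)}\rceil$. On the links with $\kappa_i=\kappa$, place an induced subgraph $Q_\kappa$ of the graph of Lemma~\ref{L:random} with $a=a_\kappa$. Join $i$ and $j$ if, for one of the two orders of the pair, any of the following holds:
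\begin{enumerate}
\item $d(i,j)\le2^{\gamma+\max(x_i,x_j)}$;
\item $h_i-h_j$ is odd;
\item $\kappa_j>\kappa_i$ and $x_j\le x_i$;
\item $\kappa_i=\kappa_j=\kappa$ and $ij$ is an edge of $Q_\kappa$.
\end{enumerate}

\emph{Independent sets.} Let $J$ be independent and $i\in J$. By rule 1 and Lemma~\ref{L:sep}(a), levels $x_i$ and above contribute $O(2^{-\alpha\gamma})$ to $i$.

Consider $j\in J$ with $x_j<x_i$. Rule 3 gives $\kappa_j\le\kappa_i$, so $h_j<h_i$, and rule 2 gives $h_j\le h_i-2$. If $D_i=d(s_i,o)$, then $d(i,j)\ge D_i-D_j\ge2^{h_i-1}$. Otherwise $\kappa_i=0$. Using rule 1 as well, we get $d(i,j)\ge2^{x_i+\max(\gamma,\kappa_i)-1}$ in both cases. By rule 4, the number of such links $j$ is at most $\sum_{\kappa\le\kappa_i}a_\kappa$. Their total contribution is therefore at most
\[
\big(\kappa_i+1+2\cdot2^{\alpha(\kappa_i-\gamma)}\big)\cdot4^\alpha2^{-\alpha\max(\gamma,\kappa_i)}=O\big((\gamma+1)2^{-\alpha\gamma}\big).
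\]
Fix the constant $\gamma$ so large that $I(J)\le2^{-\alpha-1}$.

\emph{Sparse sets.} By Lemma~\ref{L:sep}(b), a sparse set splits into $O(1)$ parts with no edges from rules 1 and 2. Let $S$ be one part. For $j\in S$, define
\[
u(j)=\max\{\kappa_j-\kappa_i: i\in S,\ x_i\ge x_j\},
\]
so that $0\le u(j)\le\kappa_j$. Split $S$ into the $O(\log\log n)$ nonempty sets $S_z=\{j:2^z\le u(j)+1<2^{z+1}\}$. It suffices to color each $S_z$ with $O(\log n)$ colors.

We bound the size of a nonempty set $Y=\{k\in S_z:\kappa_k=\kappa\}$. Let $j\in Y$ have the highest level, let $u=u(j)$, and let $i\in S$ satisfy $x_i\ge x_j$ and $\kappa_i=\kappa-u$. The links $k\in Y$ with $h_k\le h_i$ have $d(i,k)\le2^{h_i+2}\le2^{\kappa_i+2}\sigma_i$. By sparseness there are $O(2^{\alpha(\kappa-u)})$ of them. The other links of $Y$ have $x_i-u<x_k\le x_i$, so they occupy at most $u$ levels. Those in level $x$ have mutual distance at least $2^x$ and lie within distance $2^{x+\kappa+1}$ of $o$, so there are $O(2^{m\kappa})$ of them. As $2^z-1\le u\le\kappa$, we get
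\[
|Y|=O\Big(2^{\alpha\kappa}\big(2^{-\alpha u}+u2^{-(\alpha-m)u}\big)\Big)=O(a_\kappa2^{-y}),\qquad\text{where }y=1+(\alpha-m)2^{z-1}.
\]
Thus $Y$ splits into $O(1)$ sets, each a single link or of size at most $a_\kappa2^{-y}$. By Lemma~\ref{L:random}, $Y$ is $O(1+2^{-z}\log n)$-colorable.

An edge of rule 3 inside $S_z$ has $0<\kappa_j-\kappa_i\le u(j)<2^{z+1}$. So values of $\kappa$ that agree modulo $2^{z+1}$ can share a palette. This colors $S_z$ with $O(2^z+\log n)=O(\log n)$ colors.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{T:upN}]
Number the links by non-decreasing sensitivity. Let $\Gamma$ be the graph joining $i$ and $j$ when $d(i,j)\le4n\max(\sigma_i,\sigma_j)$. Let $C_i$ be the component of $i$ in $\Gamma[\{1,\dots,i\}]$. Any two sets $C_i,C_j$ are nested or disjoint, and they are nested if $ij$ is an edge of $\Gamma$. Every link of $C_i$ is within distance $4n^2\sigma_i$ of $i$.

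Split the links into $O(\log n)$ \emph{classes} by the value of $\lfloor\log|C_i|\rfloor$. Within a class, group the links $i$ by the maximal set $C_k$, with $k$ in that class, that contains $C_i$. Two sets from one group cannot be disjoint, as their union would be larger than $C_k$. So the sets of a group are nested and have a common link. Taking its sender as $o$ shows that the group is a cluster.

Use the graph of Lemma~\ref{L:cluster} on each group, and join all pairs of links from different classes. A sparse set needs $O(\log n\log\log n)$ colors in each class. An independent set lies in one class. Links from different groups of that class are non-adjacent in $\Gamma$, so the other groups contribute at most $n(4n)^{-\alpha}\le2^{-\alpha-1}$ to any link. Hence independent sets are quiet, and Lemma~\ref{L:bracket} completes the proof.
\end{proof}

\section{Limitations of Arbitrary Conflict Graphs}\label{s:limits}

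We now show that no graph improves on Thm.~\ref{T:upD} by more than a constant factor, or on Thm.~\ref{T:upN} by more than a factor $O((\log\log n)^3)$. Fix an integer $m\ge1$, an exponent $\alpha>m$, a common threshold $\beta\ge1$, a power $P>0$ and a noise level $N\ge0$.

\begin{theorem}\label{T:lowD}
For every $\Delta\ge2$ there is a set of links in $\RR^m$, of diversity at most $\Delta$, for which every sketch has tightness $\Omega(\theta^{\log^*\Delta}\log\Delta)$.
\end{theorem}

\begin{theorem}\label{T:lowN}
For every $n\ge4$ there is a set of at most $n$ links on the real line for which every sketch has tightness $\Omega(\log^2n/(\log\log n)^2)$.
\end{theorem}

A \emph{configuration} specifies only the senders and the sensitivities of a finite set of links. It can always be realized: solve \eqref{E:sens} for $l_i$ and put $r_i$ at that distance from $s_i$. \emph{Scaling} a configuration multiplies positions and sensitivities by the same factor. Scaling and translation preserve contributions and sparseness. The \emph{spread} of a configuration is
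\[
\max\big(\max_{i,j}d(i,j),\ \max_i\sigma_i\big)\big/\min_i\sigma_i ,
\]
which is at least its diversity.

Call a graph \emph{admissible} if all its independent sets are sparse. Induced subgraphs of admissible graphs are admissible. A configuration is \emph{$(q,w,\eta)$-hard} if for every admissible graph $G$ on it there is a set $S$ with
\[
\chi(G[S])\ge q,\qquad|S|\le w,\qquad I(S)\le\eta .
\]
We call $S$ a \emph{$(q,w,\eta)$-witness}. If $\eta\le2^{-\alpha}$, then Lemma~\ref{L:bracket} shows that every sketch of such a configuration has tightness at least $q$.

\subsection{Stacking Hard Instances}

An arbitrary sketch need not contain any particular edge between compatible links. However, if it omits many edges at one link, it must compensate with edges elsewhere. Given disjoint sets $B_1,\dots,B_M$, a \emph{transversal} is a subset of their union with at most one link from each.

\begin{lemma}\label{L:join}
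Let $G$ be admissible, and let $H,B_1,\dots,B_M$ be disjoint nonempty sets of links. Suppose that $d(i,j)\le R\sigma_i$ for all $i\in H$ and $j\in\bigcup_kB_k$, where $R\ge1$, and that $M>|H|\,Q\,(5R)^\alpha$. Then some $B_k$ is completely joined to $H$, or some transversal $T$ has $\chi(G[T])\ge Q$.
\end{lemma}
\begin{proof}
Suppose that no $B_k$ is completely joined to $H$. Then some $i\in H$ has a non-neighbor in more than $Q(5R)^\alpha$ of the sets. Form $T$ by taking one such non-neighbor from each. If $J\subseteq T$ is independent, then $J\cup\{i\}$ is independent and hence sparse, so $|J|\le(5R)^\alpha$. Thus $\chi(G[T])\ge|T|/(5R)^\alpha>Q$.
\end{proof}

The next lemma arranges for both outcomes to be costly. It multiplies the hardness of a configuration by any given integer $t$.

\begin{lemma}\label{L:stack}
There is a constant $K\ge2$ with the following property. Let $A$ be a $(q,w,\eta)$-hard configuration in $\RR^m$, with $q,w\ge1$. Suppose that for some $E\ge1$ and $R'\ge R\ge2$,
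\[
1\le|s_i|\le E\qquad\text{and}\qquad R\sigma_i\le|s_i|\le R'\sigma_i\qquad\text{for all }i\in A .
\]
Let $t\ge1$ be an integer and $M=\lfloor tqw(10R')^\alpha\rfloor+1$. Then there is a $(tq,\,M,\,\eta+Ktw/R)$-hard configuration in $\RR^m$ with at most $|A|(M+1)^t$ links and spread at most $(16\sqrt m\,EM^{1/m})^t$.
\end{lemma}
\begin{proof}
Put $\delta=M^{-1/m}/(4\sqrt m)$ and $\lambda=\delta/(4E)$. A grid of spacing $\delta$ contains a set $Z$ of $M$ points within distance $1/4$ of the origin. Define
\[
L_1=A,\qquad L_{u+1}=A\ \cup\ \bigcup_{z\in Z}\,(z+\lambda L_u).
\]
We call the $M$ sets $z+\lambda L_u$ the \emph{copies}. We show that $L_t$ has the required properties.

\emph{Size and spread.} Clearly $|L_{u+1}|\le(M+1)|L_u|$. By induction, the senders of $L_u$ lie within distance $E$ of the origin, and its sensitivities lie in $[\lambda^{u-1}/R',\,E/R]$. Since $R'\le M^{1/\alpha}\le M^{1/m}$, we have $2ER'\le1/\lambda$. So the spread of $L_t$ is at most $2ER'\lambda^{1-t}\le\lambda^{-t}$, as claimed.

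\emph{Contributions.} In the copy at $z$, the senders are within distance $\delta/4$ of $z$ and the sensitivities are at most $\delta/(4R)$. The links of a transversal $T$ of the copies thus have mutual distance at least $\delta/2$. By Lemma~\ref{L:annuli}, for a suitable constant $K\geq 2$,
\begin{equation}\label{E:trans}
I(T)\le KR^{-\alpha}\le K/R .
\end{equation}
All copies lie within distance $1/2$ of the origin. So for $i\in A$ and $j$ in a copy we have $|s_i|/2\le d(i,j)\le2|s_i|$, which gives
\begin{equation}\label{E:cross}
d(i,j)\le2R'\sigma_i,\qquad I(j,i)\le2/R,\qquad I(i,j)\le2/R .
\end{equation}

\emph{Hardness.} We prove by induction on $u\le t$ that every admissible graph on $L_u$ has
\begin{center}
(a) a $(uq,\ uw,\ \eta+2uw/R)$-witness, \quad or \quad (b) a $(tq,\ M,\ K/R)$-witness.
\end{center}
For $u=1$, (a) holds because $A$ is hard. Let $G$ be admissible on $L_{u+1}$, and let $H\subseteq A$ be a $(q,w,\eta)$-witness for $G[A]$. Apply Lemma~\ref{L:join} to $H$ and the copies, with $Q=tq$ and with $2R'$ in place of $R$. If it yields a transversal, then (b) holds by \eqref{E:trans}.

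Otherwise some copy is completely joined to $H$. Apply the induction hypothesis to that copy. A witness of type (b) finishes the step, so suppose that we get a witness $S$ of type (a). Chromatic numbers add under complete joins, so $\chi(G[S\cup H])\ge(u+1)q$. Also $|S\cup H|\le(u+1)w$. By \eqref{E:cross}, the total contribution in $S\cup H$ is at most $\eta+2uw/R$ at a link of $H$, and at most $\eta+2uw/R+2w/R$ at a link of $S$. Thus (a) holds for $u+1$.

For $u=t$, either witness has the parameters stated in the lemma, since $tw\le M$.
\end{proof}

\subsection{Optimality in Terms of Diversity}

We apply Lemma~\ref{L:stack} repeatedly to its own output. Each round multiplies the hardness by a huge number $t$, and the logarithm of the spread by about $t/\theta$.

\begin{proof}[Proof of Thm.~\ref{T:lowD}]
We construct $(q_k,w_k,\eta_k)$-hard configurations $A_k$ of spread at most $2^{\Lambda_k}$, such that
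\begin{equation}\label{E:inv}
\eta_k=2^{-\alpha}(1-2^{-k}),\qquad q_k\le w_k,\qquad k+\log w_k\le\sqrt{\Lambda_k}.
\end{equation}
Let $A_0$ be a single link, with $q_0=w_0=1$. Let $\Lambda_0\ge256$ be a large constant, fixed below.

Given $A_k$, put
\[
D=2^{\Lambda_k},\qquad t_k=\big\lceil2^{\sqrt{\Lambda_k}}\big\rceil,\qquad R=K\,t_kw_k\,2^{\alpha+k+1},\qquad R'=2RD .
\]
Scale $A_k$ so that its smallest sensitivity is $1$. Translate it so that one sender is at distance $(R+1)D$ from the origin. Then $1\le\sigma_i\le D$ and $RD\le|s_i|\le2RD$ for all $i$. After a further scaling by $1/(RD)$, Lemma~\ref{L:stack} applies with $E=2$.

Take any integer $1\le t\le t_k$. By \eqref{E:inv}, the logarithms of $t$, $q_k$, $w_k$ and $R$ are all $O(\sqrt{\Lambda_k})$. Hence $\log M\le\alpha\Lambda_k+O(\sqrt{\Lambda_k})$, where the implied constants do not depend on $\Lambda_0$. Also $\eta_k+Ktw_k/R\le\eta_{k+1}$. The lemma therefore gives a $(tq_k,M,\eta_{k+1})$-hard configuration $A_{k,t}$ of spread at most $2^{t\mu_k}$, where
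\[
\mu_k=\Lambda_k/\theta+K_1\sqrt{\Lambda_k}
\]
and $K_1>0$ depends only on $\alpha$ and $m$.

Now take $t=t_k$, and set $A_{k+1}=A_{k,t_k}$, $q_{k+1}=t_kq_k$, $w_{k+1}=M$ and $\Lambda_{k+1}=t_k\mu_k$. Then $q_{k+1}\le w_{k+1}$, and if $\Lambda_0$ is large enough,
\[
k+1+\log w_{k+1}=O(\Lambda_k)\le2^{\sqrt{\Lambda_k}/2}\le\sqrt{\Lambda_{k+1}} .
\]
So \eqref{E:inv} is maintained.

The numbers $v_k=\Lambda_k^{1/4}\ge4$ satisfy $v_{k+1}\ge2^{v_k^2/4}\ge2^{v_k}$. It follows that $k\le\log^*\Lambda_k$ and that $\sum_k\Lambda_k^{-1/2}$ converges. Consequently,
\begin{equation}\label{E:ratio}
\frac{\mu_k}{q_k}=\frac{\Lambda_{k+1}}{q_{k+1}}=\Lambda_0\,\theta^{-(k+1)}\prod_{j\le k}\Big(1+\frac{\theta K_1}{\sqrt{\Lambda_j}}\Big)=O(\theta^{-k}).
\end{equation}

Finally, let $\Delta$ be given. If $\log\Delta<\Lambda_0$, a single link suffices. Otherwise choose $k$ with $\Lambda_k\le\log\Delta<\Lambda_{k+1}$, and let $t=\lfloor(\log\Delta)/\mu_k\rfloor<t_k$. Use $A_{k,t}$ if $t\ge1$, and $A_k$ if $t=0$. The diversity is at most $\Delta$. By \eqref{E:ratio} and $k\le\log^*\Delta$, every sketch has tightness at least
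\[
\max(t,1)\,q_k\ \ge\ \frac{q_k\log\Delta}{2\mu_k}=\Omega\big(\theta^{\log^*\Delta}\log\Delta\big).\qedhere
\]
\end{proof}

\subsection{Near-Optimality in Terms of the Number of Links}

Here one application of Lemma~\ref{L:stack} is enough. The starting configuration is hard by Ramsey's theorem. We use the Erd\H{o}s--Szekeres bound \cite{ES35}: a graph with independence number at most $a$ and at least $\binom{a+t-1}{t-1}$ vertices has a clique of size $t$. In particular, $(a+1)^t$ vertices suffice.

\begin{proof}[Proof of Thm.~\ref{T:lowN}]
We work with $m=1$. For an integer $t\ge2$, let $R=2^\alpha(K+2)t^2$ and $a=\lfloor(5R)^\alpha\rfloor$. Let $A$ consist of $(a+1)^t$ links $i=0,1,2,\dots$, with
\begin{equation}\label{E:exp}
s_i=2^i,\qquad\sigma_i=2^i/R .
\end{equation}
For $j<i$ we have $R\sigma_i/2\le d(i,j)\le R\sigma_i$. The upper estimate, applied to the last link of a sparse set, shows that sparse sets have at most $a$ links. So every admissible graph on $A$ has a clique of size $t$. The lower estimate shows that each contribution within $A$ is at most $2/R$. Thus $A$ is $(t,t,2t/R)$-hard.

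Apply Lemma~\ref{L:stack} with this $t$, with $R'=R$ and with $E=2^{|A|}$. Then $M=t^{O(1)}$, and $2t/R+Kt^2/R\le2^{-\alpha}$. We obtain a $(t^2,M,2^{-\alpha})$-hard configuration with $t^{O(t)}$ links. For large $n$, this number is at most $n$ for some $t=\Omega(\log n/\log\log n)$. For bounded $n$ the claim is trivial.
\end{proof}

\subsection{Noise-Limited Networks}

Suppose now that $N>0$ and that $P$ is only a maximum power. As in \cite{HT18}, link $i$ is \emph{weak} if it needs at least half of this power to overcome the noise, i.e., $P\le2\beta Nl_i^\alpha$. Call a set \emph{feasible with power control} if its SINR constraints can be met with some individual powers in $(0,P]$, which may depend on the set. Sensitivities are still defined by \eqref{E:sens}.

\begin{corollary}\label{C:weak}
Thms.~\ref{T:upD}--\ref{T:lowN} hold for sets of weak links, when sketches and tightness are defined through feasibility with power control.
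\end{corollary}
\begin{proof}
The proofs use only that quiet sets are feasible and that feasible sets are sparse. The first fact holds by giving every link power $P$. For the second, in a set that is feasible with power control each link $j$ uses power at least $\beta Nl_j^\alpha\ge P/2$. So each link $i$ in the set satisfies
\[
\frac P{\beta l_i^\alpha}\ \ge\ N+\frac P2\sum_{j\ne i}d(s_j,r_i)^{-\alpha}.
\]
This is \eqref{E:feas} with right-hand side $2$, and Lemma~\ref{L:bracket} applies. Finally, any configuration can be scaled so that $\sigma_i^{-\alpha}\le N/P$ for all $i$. By \eqref{E:sens}, the links that realize it are then weak.
\end{proof}

The lengths of weak links differ by a factor of at most $2^{1/\alpha}$. In noise-limited networks, therefore, no function of the \emph{length} diversity bounds the tightness of the best sketch, even on the line.

\section{Context}\label{s:context}

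\subsection{Related Work}

Worst-case scheduling in the physical model goes back to Moscibroda and Wattenhofer \cite{MW06}. Links of nearly equal length are captured by unit disk graphs up to constant factors \cite{GOW07,H12}. Joining all pairs from different length classes then gives the $O(\log\Delta)$ sketch. The sketches for power control were developed in \cite{HT15a,HT15b,AHT17} and unified in \cite{HT18}.

The closest earlier result is \cite[Sec.~6.3]{HT18}. It shows, for $m=1$ and $\alpha=2$, that a useful pairwise rule must separate links of lengths $l\gg l'$ by about $l^2/l'$, and derives the $\Omega(\log\Delta/\log\log\Delta)$ bound from this. The leading term of our conflict radius is the same quantity for general $m$ and $\alpha$. What we add on the upper-bound side is the analysis across $\log^*\Delta$ resolutions.

Several of our tools are borrowed. Recursive instances made of many scaled copies near a long link appear in the $\Omega(\log^*\Delta)$ bound of \cite{HT15a,HT18}. The use of transversals is in the spirit of Zykov's construction \cite{Z49}. Exponentially growing instances like \eqref{E:exp} appear in \cite{MW06} and \cite[Lemma~5.1]{HM11}. Coloring by longest paths is the Gallai--Roy argument, and grouping nested sets by the logarithm of their size is the centroid path decomposition \cite{HaT84}.

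\subsection{Modeling Issues}\label{s:issues}

A \emph{sandwich} in \cite{HT18} pairs the sketch with a second graph $G_{lo}$, in which all feasible sets are independent. Its tightness is the largest chromatic number, in the sketch, of an independent set of $G_{lo}$. This is at least our tightness, so our lower bounds apply to sandwiches.

Our upper bounds do not extend to sandwiches, and the obstacle is $G_{lo}$. Take $\lfloor\log\Delta\rfloor+1$ links as in \eqref{E:exp} with $R=4$. Every pair is feasible, so $G_{lo}$ has no edges, but feasible sets have constant size. Every sandwich thus has tightness $\Omega(\log\Delta)$. Measuring against feasible sets isolates the loss caused by the sketch itself. It is also what the uniform-power lower bound of \cite{HT18} does.

Our lower bounds concern a single graph that must serve all subsets of the links. They make no computational assumption, and they do not imply that scheduling is hard to approximate by other methods.

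\section{Conclusions}

Under uniform power in $\RR^m$ with $\alpha>m$, the best conflict graph beats the $O(\log\Delta)$ bound of length classes by a factor $\Theta((\alpha/m)^{\log^*\Delta})$ in the worst case. Knowledge of the whole instance gives no further gain in terms of $\Delta$. In terms of $n$ it reduces the loss from linear to $(\log n)^{2\pm o(1)}$, and a gap of $(\log\log n)^3$ between our bounds remains open. We also leave open the case $\alpha\le m$.

\end{document}
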